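# Where a mixture of Dirichlet process mixtures cuts the latent support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of Dirichlet process mixtures represents each subpopulation by a Gaussian mixture whose locations lie in an interval. The unknown intervals are kept apart by a repulsive prior of the form $\exp(-\tau/\mathrm{gap}^{\nu})$. The available guarantees treat the intervals as known; we determine where the posterior puts them. When the true mixing distribution has a positive continuous density on finitely many intervals, we find the log posterior odds of competing configurations to leading order, which is $\log n/\log\log n$. They are governed by an explicit score built from the equilibrium measure and the Green function of the latent support. The exponent $\nu=1$ is critical. For $\nu>1$, components with connected latent supports are recovered consistently. For $\nu\le1$, which includes a recommended default, there are identifiable, well-specified mixtures for which the posterior ignores the true gap and cuts through a subpopulation. For no $\nu$ does the posterior always follow the widest-gap rule that identifies the components.

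## 1 Introduction

Finite mixtures with nonparametric components allow each subpopulation its own shape, but they need a separation assumption to be identifiable. A convenient one is that the components are Gaussian location mixtures whose mixing distributions lie in disjoint intervals. Aragam et al. (2020) and Tai and Aragam (2023) study frequentist estimation under assumptions of this kind. Recovery of the connected pieces of a latent support goes back to Koltchinskii (2000).

Zhang, Wei, Guha and Nguyen (2025) proposed a Bayesian method, the mixture of Dirichlet process mixtures (MDPM). Each component receives a Dirichlet process on its own interval. The prior on the intervals contains the factor $\exp(-\tau/\mathrm{gap}^{\nu})$, with $\nu$ a positive integer. This factor comes from Petralia, Rao and Dunson (2012), who recommend $\nu=1$ for repulsion between locations. Zhang et al. identify the components, when the intervals are unknown, by cutting the latent support at its widest gaps. They prove posterior contraction at rate $n^{-c/\log\log n}$ for two components whose intervals are known and well separated.

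This leaves a question. *When the intervals are unknown, where does the posterior cut?* The likelihood sees only the overall mixing distribution, and the prior does not impose the widest-gap rule. Moreover, a narrow gap can be opened anywhere with almost no effect on the density.

Existing results do not settle the question. Contraction theorems for repulsive mixtures (Petralia et al., 2012; Xie and Xu, 2020) concern the overall density or parametric components. The finer analyses known to us, of redundant components, cluster counts and Dirichlet process evidence, assume a finitely supported true mixing distribution (Rousseau and Mengersen, 2011; Miller and Harrison, 2014; Hairault, Robert and Rousseau, 2022; Ascolani, 2026). For a continuous mixing distribution, the prior mass method of Ghosal and van der Vaart (2001) controls the log evidence only to within $O(\log^2n)$. Competing partitions turn out to differ by much less.

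We compute these differences, with Gaussian kernels of known variance and intervals restricted to a compact range. The result, Theorem 4.1, has three consequences.

1. If $\nu>1$ and each component has connected latent support, the posterior recovers the components at any positive separation. With uniform base measures it also recovers their number and their intervals.
2. If $\nu\le1$, consistency can fail, however large $\tau$ is. In the simplest comparison the threshold is explicit: for $\nu=1$ and uniform base measures, the Bayes factor splits a single interval of half-length $r$ if $\tau<\pi r\log2$, and keeps it whole if $\tau>\pi r\log 2$.
3. If a component has disconnected latent support, then for every $\nu$ the posterior can prefer an arbitrarily narrow gap to the widest one.

The mechanism is as follows. The sample fixes about $2N$ moments of the mixing distribution, where $N=\log n/(2\log\log n)$. A Dirichlet process reproduces them most cheaply with about $N$ substantial atoms, which form a quadrature rule. The nodes of such a rule follow the equilibrium measure of the support, whatever the true density. A false gap must fit between two nodes, so its log prior cost is of order $N^\nu$. Moving the cut changes the base density at all the nodes, which can gain a log factor of order $N$.

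The proof uses classical tools: principal representations and the Jacobian of the moment map (Karlin and Studden, 1966; compare Dumitriu and Edelman, 2002), weighted Fekete points (Saff and Totik, 1997), and bulk universality for orthogonal polynomials (Simon, 2008; Totik, 2009). Comparing Gaussian mixtures through their moments is also standard (Ghosal and van der Vaart, 2001; Wu and Yang, 2020). Cifarelli and Regazzini (1990) found the law of one moment of a Dirichlet process. Our main new ingredient is a sharp exponential estimate for the joint density of a growing number of moments, together with the intervals.

Section 2 collects background and Section 3 states the model. Section 4 gives the posterior limit, and Section 5 draws the consequences for the components. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

**Location mixtures.** Let $\phi$ be the standard normal density, and write $f_G(x)=\int\phi(x-u)\,dG(u)$. The letter $C$ denotes constants that may change from line to line.

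**Equilibrium measure and Green function.** Let $S$ be a finite union of nondegenerate compact intervals. Its *equilibrium measure* $\omega$ maximizes $\iint\log|x-y|\,d\rho(x)\,d\rho(y)$ over probability measures $\rho$ on $S$. Write the maximum as $\log\kappa$. The *Green function* is
$$g(x)=\int\log|x-y|\,d\omega(y)-\log\kappa .$$
For $S=[-r,r]$, the measure $\omega$ has the arcsine density $1/(\pi\sqrt{r^2-x^2})$. We use the following facts (Ransford, 1995; Saff and Totik, 1997), where $\|\cdot\|_S$ is the supremum norm on $S$.

- **(P1)** The function $g$ is continuous, and $0\le g(x)\le C\operatorname{dist}(x,S)^{1/2}$. The measure $\omega$ has a density $\omega'$ that is positive and continuous in the interior of $S$. Also $\omega(J)\le C|J|^{1/2}$ for every interval $J$.
- **(P2)** A polynomial of degree at most $j$ satisfies $|p(x)|\le e^{jg(x)}\|p\|_S$. A monic polynomial of degree $j$ satisfies $\|p\|_S\ge\kappa^j$.
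- **(P3)** If $\rho\neq\omega$ is a compactly supported probability measure of finite logarithmic energy, then $\iint\log|x-y|\,d(\rho-\omega)(x)\,d(\rho-\omega)(y)<0$.
- **(P4)** If $S\subset S'$, then $\omega_S\ge\omega_{S'}$ on $S$, and $g_{S'}\le g_S$.

**Quadrature.** For a finite measure $\mu$, let $D_N(\mu)=\det(\int x^{i+j}d\mu)_{0\le i,j<N}$. For a set $T$ of $N$ atoms, with distinct locations $x_i$ and masses $s_i>0$, put
$$\mu_T=\sum_i s_i\delta_{x_i},\qquad v(T)=\prod_i s_i\prod_{i<j}(x_i-x_j)^2 .$$
If $\mu$ is discrete, Heine's formula states that
$$D_N(\mu)=\sum_T v(T),\tag{1}$$
where $T$ runs over the sets of $N$ atoms of $\mu$. We also use Gaussian quadrature (Szegő, 1975). If a linear functional on polynomials of degree less than $2N$ is positive on nonzero squares, then it is integration against $\mu_T$ for exactly one $T$.

## 3 Problem and modeling assumptions

The kernel variance is known, and we scale it to one. The observations satisfy the following condition.

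- **(C1)** $X_1,\dots,X_n$ are i.i.d. with density $f_0=f_{G_0}$. The support of $G_0$ is $S=S_1\cup\dots\cup S_L\subset(-R,R)$, where the $S_l$ are disjoint nondegenerate compact intervals, listed from left to right. On $S$, the measure $G_0$ has a continuous, strictly positive density.

From now on $\omega$, $g$ and $\kappa$ refer to this set $S$. The prior $\Pi$ has $K$ components, also labelled from left to right.

- **(A1)** The configuration $\theta=(I_1,\dots,I_K)$, with $I_k=[a_k,b_k]$, ranges over the compact set
$$\Theta_K=\{-R\le a_1,\ \ b_k-a_k\ge\ell_0,\ \ b_k\le a_{k+1},\ \ b_K\le R\},$$
where $0<K\ell_0<2R$. Its density is
$$\pi(\theta)=\pi_0(\theta)\exp\{-\tau/\mathrm{gap}(\theta)^{\nu}\},\qquad \mathrm{gap}(\theta)=\min_k(a_{k+1}-b_k).$$
Here $\tau,\nu>0$, and $\pi_0$ is positive and continuous.
- **(A2)** Given $\theta$, the measures $V_k\sim\mathrm{DP}(\alpha h_{I_k})$ are independent. The density $h_I$ is normal with variance $\sigma_0^2$, centered at the midpoint of $I$ and truncated to $I$. The value $\sigma_0=\infty$ means that $h_I$ is uniform.
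- **(A3)** The weights are independent of the rest. They have a positive continuous density on $W=\{w\in\Delta^{K-1}:\underline w\le w_k\le\overline w\}$, where $0<\underline w<1/K<\overline w$.

For $K=1$ there is no repulsion factor, $w_1=1$, and conditions on the weights are void. The mixing distribution is $G=\sum_kw_kV_k$, and the component densities are $f_k=f_{V_k}$.

These assumptions cover the hierarchical prior of Zhang et al. (2025), with two restrictions. The kernel variance is fixed, as in their contraction theory, and the intervals are confined to $\Theta_K$.

When $L\ge K$, their identifiability condition requires every gap within a component's latent support to be narrower than every gap between components. We call this the *widest-gap condition*. It holds automatically if $L=K$. We denote the true weights and components by $w_{k0}$ and $f_{k0}$.

## 4 Posterior limit of the intervals

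For $\theta\in\Theta_K$, put $\beta_\theta=\alpha\sum_kh_{I_k}$ and $w_k(\theta)=G_0(I_k)$. Let $f_k(\theta)$ be the Gaussian mixture whose mixing distribution is $G_0$ conditioned on $I_k$.

**Definition 4.1.** A configuration $\theta$ is *feasible* if $S\subset\bigcup_kI_k$ and $w(\theta)\in W$. It is *regular* if, in addition, $w(\theta)$ is interior to $W$ and every $|I_k|>\ell_0$. A *false cut* is a point $t=b_k=a_{k+1}$ in the interior of $S$. The *score* of a feasible configuration is
$$\Phi(\theta)=\int\log\beta_\theta\,d\omega-2\int g(x)\beta_\theta(x)\,dx-\operatorname{Pen}(\theta),\tag{2}$$
where
$$\operatorname{Pen}(\theta)=\begin{cases}0,&\text{if $\theta$ has no false cut, or }\nu<1,\\ \tau\max\{\omega'(t):t\text{ a false cut}\},&\text{if $\theta$ has a false cut and }\nu=1,\\ +\infty,&\text{if $\theta$ has a false cut and }\nu>1.\end{cases}$$
Infeasible configurations have score $-\infty$.

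Write
$$N_n=\frac{\log n}{2\log\log n},\qquad \mathcal L_n(G)=\prod_{i=1}^n\frac{f_G(X_i)}{f_0(X_i)},\qquad m_n(F)=\int_{\{\theta\in F\}}\mathcal L_n(G)\,d\Pi .$$
The posterior probability of $\{\theta\in F\}$ is $m_n(F)/m_n(\Theta_K)$.

**Theorem 4.1.** *Assume (C1) and (A1)–(A3). There are positive random variables $A_n$, depending only on $G_0$ and the data, with the following properties.*

*(i) If $F\subset\Theta_K$ is closed and $y>\sup_F\Phi$, then $P_{f_0}^n\big(m_n(F)\le A_ne^{yN_n}\big)\to1$.*

*(ii) If $U$ is a neighborhood of a regular configuration $\theta^*$ and $y<\Phi(\theta^*)$, then $P_{f_0}^n\big(m_n(U)\ge A_ne^{yN_n}\big)\to1$.*

*(iii) Let $\Phi^\circ$ be the supremum of $\Phi$ over regular configurations, and suppose $\Phi^\circ>-\infty$. Then $\mathcal M=\{\Phi\ge\Phi^\circ\}$ is compact and nonempty. For every $\epsilon>0$,*
$$\Pi\Big(\inf_{\theta^*\in\mathcal M}\Big\{|\theta-\theta^*|+\sum_k|w_k-w_k(\theta^*)|+\sum_k\|f_k-f_k(\theta^*)\|_1\Big\}>\epsilon\ \Big|\ X_1,\dots,X_n\Big)\to0$$
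*in $P_{f_0}^n$-probability.*

**Remark.** If some maximizer of $\Phi$ is regular, then $\mathcal M$ is exactly the set of maximizers. Apart from the constraint on the weights, the score depends on $G_0$ only through its support. It does not depend on $\pi_0$. Since $A_n$ does not depend on the prior, the theorem also evaluates Bayes factors between different values of $K$.

The proof separates the prior from the likelihood. Let $p_j$ be the orthonormal polynomials of $G_0$, with leading coefficients $\gamma_j>0$. Define
$$z_j(\mu)=\int p_j\,d\mu,\qquad \mathbf z_N(G)=(z_1(G),\dots,z_{2N-1}(G)),$$
so that $\mathbf z_N(G_0)=0$. Set
$$\delta_N=e^{-\sqrt N},\qquad \mathcal C_N=[-\delta_N,\delta_N]^{2N-1},\qquad D_N=D_N(G_0)=\prod_{j<N}\gamma_j^{-2},\qquad B_N=\frac{D_{2N}^{1/2}}{D_N^2}.$$
The first lemma shows that the score is the exponential rate of the prior density of the moments.

**Lemma 4.1.** *The following bounds hold for all large $N$, simultaneously for all bounded measurable $\psi\ge0$ that vanish outside $\mathcal C_N$.*

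*(i) For $F$ and $y$ as in Theorem 4.1(i),*
$$E_\Pi[\mathbf 1_F(\theta)\,\psi(\mathbf z_N(G))]\le B_Ne^{yN}\int\psi+e^{-N^5}\sup\psi .$$

*(ii) For $U$ and $y$ as in Theorem 4.1(ii),*
$$E_\Pi[\mathbf 1_U(\theta)\,\psi(\mathbf z_N(G))]\ge B_Ne^{yN}\int\psi .$$

The second lemma places the likelihood between two functions of the moments.

**Lemma 4.2.** *There are integers $N_-\le N_+$, with $N_\pm\sim N_n$ and $N_+-N_-=o(\sqrt{N_n})$, and random variables $J_n\ge e^{-N_n^3}$, all depending only on $G_0$ and the data. There are also sets $\mathcal B_n$ of probability measures and random functions $\psi_\pm\ge0$ vanishing outside $\mathcal C_{N_\pm}$. With probability tending to one, the following hold for all probability measures $G$ on $[-R,R]$.*

*(i) If $G\notin\mathcal B_n$, then $\mathcal L_n(G)\le e^{-N_n^4}$.*

*(ii) If $G\in\mathcal B_n$, then $\mathbf z_{N_-}(G)\in\mathcal C_{N_-}$ and $\mathcal L_n(G)\le2\psi_-(\mathbf z_{N_-}(G))$.*

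*(iii) $\mathcal L_n(G)\ge\frac12\psi_+(\mathbf z_{N_+}(G))$.*

*(iv) $\int\psi_-\le J_ne^{o(N_n)}$, $\ \int\psi_+\ge J_ne^{-o(N_n)}$, and $\sup\psi_\pm\le e^{N_n^2}$.*

Appendix A gives the polynomial estimates behind both lemmas. Lemma 4.1 is proved in Appendix B. Lemma 4.2 and Theorem 4.1 are proved in Appendix C.

## 5 Consistency and inconsistency of the components

Conditions (C1) and (A1)–(A3) remain in force. Limits of posterior probabilities are in $P_{f_0}^n$-probability. The proofs are in Appendix D.

### 5.1 Strong repulsion

**Theorem 5.1.** *Let $\nu>1$, and suppose that $\theta_0=(S_1,\dots,S_L)$ is a regular configuration in $\Theta_L$.*

*(i) If $K=L$, then for every $\epsilon>0$,*
$$\Pi\Big(\sum_k|w_k-w_{k0}|+\sum_k\|f_k-f_{k0}\|_1>\epsilon\ \Big|\ X_1,\dots,X_n\Big)\to0 .$$

*(ii) Let $\sigma_0=\infty$. Give $K$ a finitely supported prior that charges $L$, with the same $\alpha$ for every $K$. There is $c>0$ such that, for every $\epsilon>0$, the event*
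$$K=L,\qquad|\theta-\theta_0|<\epsilon,\qquad\max_k\|f_k-f_{k0}\|_1\le n^{-c/\log\log n}$$
*has posterior probability tending to one.*

Under (C1), part (ii) retains the order of contraction found by Zhang et al. (2025), although the intervals and their number are unknown and the separation is arbitrary.

### 5.2 Cutting in the wrong place

For $0\le\epsilon'<\epsilon$ and $\Lambda>0$, consider the support
$$S=\Lambda\cdot\Big([-1,1]\setminus\big((-\epsilon',\epsilon')\cup(0.9-\epsilon,\,0.9+\epsilon)\big)\Big).\tag{3}$$
With $K=2$ the widest-gap condition holds, and the true components lie on the two sides of $0.9\Lambda$.

**Theorem 5.2.** *Let $K=2$, and fix any $\alpha,\tau,\sigma_0,\ell_0,\underline w,\overline w$. Suppose that either*

*(a) $\epsilon'=0$ and $\nu\le1$, or*

*(b) $\epsilon'>0$ and $\nu>0$.*

*Take $\epsilon$ sufficiently small and then $\Lambda$ sufficiently large. Let $R>\Lambda$ and $\pi_0$ be arbitrary. Let $G_0$ be any distribution satisfying (C1) on the set (3) for which cutting at $0$ and cutting at $0.9\Lambda$ both give weights interior to $W$. Then there is $c>0$ such that*
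$$\Pi\big(|w_1-w_{10}|>c\ \text{ and }\ \|f_1-f_{10}\|_1>c\ \big|\ X_1,\dots,X_n\big)\to1 .$$

In case (a) the support consists of exactly two intervals, yet the posterior cuts through one of them. Thus $\nu=1$ is the only positive integer for which Theorem 5.1(i) fails. In case (b) the ratio $\epsilon/\epsilon'$ of the two gaps can be as large as desired.

**Remark.** A Dirichlet process draw has full support on its interval. Doob's theorem therefore gives consistency for prior-almost every truth, whatever $\nu$ is. Theorem 5.2 shows that this guarantee does not extend to smooth mixing densities.

### 5.3 An exact threshold at the critical exponent

**Theorem 5.3.** *Let $S=[-r,r]$ with $r>\ell_0$, and let $\nu=1$ and $\sigma_0=\infty$. Suppose that cutting at $0$ gives weights interior to $W$. The Bayes factor $\mathrm{BF}_n$ of $K=2$ against $K=1$, with the same $\alpha$ in both models, satisfies*
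$$\frac{\log\mathrm{BF}_n}{N_n}\longrightarrow\log2-\frac{\tau}{\pi r}\qquad\text{in }P_{f_0}^n\text{-probability}.$$

## 6 Conclusions

The partition selected by an MDPM is determined by the potential theory of the latent support. A repulsion exponent above one rules out false cuts, so $\nu\ge2$ is the safe choice among integers. No exponent enforces the widest-gap rule. If that rule defines the target, Theorem 5.1(ii) gives a consistent procedure: learn all the connected pieces, and then merge them across the narrower gaps.

Our results are univariate and assume a known kernel variance and the compact range in (A1). They do not cover the location–scale kernels used in the sampler of Zhang et al. (2025). Also, $N_n$ grows very slowly, so the theorems describe the limiting behavior and do not predict it at a given sample size.

## Appendix A. Proofs for Section 4: Polynomial estimates

**Lemma A.1.** *For $j\ge2$ the following hold.*

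*(a) If $\deg p\le j$, then $|p(x)|+|p'(x)|\le j^Ce^{jg(x)}\int|p|\,dG_0$.*

*(b) There is a polynomial $Q_j$ of degree $j$ with $\|Q_j\|_S\le j^C$ and $e^{2jg}\le j^C(1+Q_j^2)$ on $[-R,R]$.*

*(c) $j^{-C}\le\gamma_j\kappa^j\le j^C$.*

*Proof.* (a) Markov's inequality on each $S_l$ gives $\|p'\|_S\le Cj^2\|p\|_S$. Hence $|p|\ge\|p\|_S/2$ on a subinterval of $S$ of length at least $1/(Cj^2)$, and so $\|p\|_S\le Cj^2\int|p|\,dG_0$. Now apply (P2) to $p$ and $p'$.

(b) Let $t_i\in S$ be an $(i/j)$-quantile of $\omega$, for $1\le i\le j$, and put $Q_j(x)=\kappa^{-j}\prod_i(x-t_i)$. For $|x|\le R$, the function $t\mapsto\log\max(|x-t|,j^{-2})$ has total variation $O(\log j)$ on $[-R,R]$. Its sum over the $t_i$ therefore differs from $j$ times its $\omega$-integral by $O(\log j)$. By (P1), removing the truncation changes that integral by $O(1/j)$. Thus
$$\kappa^{-j}\prod_i\max(|x-t_i|,j^{-2})=j^{O(1)}e^{jg(x)} .$$
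This bounds $|Q_j|$ on $S$. It also gives $|Q_j(x)|\ge j^{-C}e^{jg(x)}$ when $\operatorname{dist}(x,S)\ge j^{-2}$. At the remaining points, $jg(x)\le C$ by (P1).

(c) The least $L^2(G_0)$ norm of a monic polynomial of degree $j$ is $1/\gamma_j$. It is at most $\kappa^j\|Q_j\|_S$. By (a) and (P2), it is at least $j^{-C}\kappa^j$. ∎

Since $B_N=\prod_{j<N}\gamma_j^4/(\gamma_{2j}\gamma_{2j+1})$, part (c) gives
$$\log(B_{N+1}/B_N)=O(\log N).\tag{4}$$

Call a finite measure $\mu$ on $[-R,R]$ *$N$-matched* if $|z_j(\mu)-z_j(G_0)|\le\delta_N^{1/2}$ for $0\le j<2N$. Expanding a polynomial in the $p_j$ and using Lemma A.1(a), we get, for large $N$,
$$\Big|\int p\,d(\mu-G_0)\Big|\le\delta_N^{1/3}\int|p|\,dG_0\qquad(\deg p<2N).\tag{5}$$

**Lemma A.2.** *Let $\mu_N$ be $N$-matched, and let $N\to\infty$, possibly along a subsequence.*

*(a) For large $N$, we have $\frac12\le D_N(\mu_N)/D_N\le2$ and $\int e^{2Ng}d\mu_N\le N^{C_0}$, where $C_0$ is a constant. The distribution function of $\mu_N$ converges uniformly to that of $G_0$. These statements are uniform over the choice of $\mu_N$.*

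*(b) Let $T_N$ be a set of $N$ atoms of $\mu_N$ with $v(T_N)\ge D_Ne^{-o(N^2)}$. Then the empirical distribution of their locations converges weakly to $\omega$.*

*(c) Suppose $\mu_N((u_N,u'_N))=0$, where $u_N$ and $u_N'$ tend to an interior point $t$ of $S$. Then $\limsup N(u_N'-u_N)\le1/\omega'(t)$.*

*Proof.* (a) By (5), the eigenvalues of $(\int p_ip_j\,d\mu_N)_{i,j<N}$ are within $\delta_N^{1/3}$ of one. The determinant of this matrix is $D_N(\mu_N)/D_N$. The integral bound follows from (5) applied to $1+Q_{N-1}^2$. Finally, every fixed moment converges, and $G_0$ has compact support and no atoms.

(b) By (a), the masses satisfy $s_i\le N^{C_0}e^{-2Ng(x_i)}$. Lemma A.1(c) gives $\log D_N=N^2\log\kappa+O(N\log N)$. Therefore
$$\frac1{N^2}\sum_{i\ne j}\log|x_i-x_j|-\frac2N\sum_ig(x_i)\ge\log\kappa-o(1).$$
Let $\rho$ be a weak limit point of the empirical distributions. Truncate the logarithm from below, pass to the limit, and remove the truncation. This gives
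$$\iint\log|x-y|\,d\rho\,d\rho-2\int g\,d\rho-\log\kappa\ge0 .$$
In particular $\rho$ has finite energy. The left side equals $\iint\log|x-y|\,d(\rho-\omega)\,d(\rho-\omega)$, so $\rho=\omega$ by (P3).

(c) Let $\mathsf K_N(x,y)=\sum_{j<N}p_j(x)p_j(y)$. We use the universality theorem of Simon (2008) and Totik (2009). For a measure on a finite union of intervals, with $\gamma_j^{1/j}\to1/\kappa$ and a positive continuous density, it states that
$$\frac{\mathsf K_N(x,x+s/N)}{\mathsf K_N(x,x)}\to\frac{\sin(\pi\omega'(x)s)}{\pi\omega'(x)s}.$$
The convergence is uniform for bounded $s$ and for $x$ in compact subsets of the interior of $S$. The hypotheses hold by (C1) and Lemma A.1(c).

Suppose that $N(u_N'-u_N)\ge1/\omega'(t)+2\epsilon$ along a subsequence, and put $t_N=u_N+\epsilon/N$. By universality, $\mathsf K_N(t_N,\cdot)$ has a zero $t_N'$ with $N(t_N'-t_N)\to1/\omega'(t)$. Thus $t_N'<u_N'$ eventually. Define the polynomials
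$$q(x)=\frac{\mathsf K_N(t_N,x)}{x-t_N'},\qquad p(x)=(x-u_N)(x-t_N')q(x)^2 .$$
Then $\deg p\le2N-2$, and $p\ge0$ outside $(u_N,u_N')$. Hence $\int p\,d\mu_N\ge0$.

On the other hand, the reproducing property and $\mathsf K_N(t_N,t_N)\ge1$ give
$$\int p\,dG_0=(t_N-u_N)q(t_N)=-\frac{t_N-u_N}{t_N'-t_N}\,\mathsf K_N(t_N,t_N)\le-\frac{\epsilon\,\omega'(t)}2 .$$
Lemma A.1(a) and the mean value theorem give $\|p\|_S\le N^C$. This contradicts (5). ∎

## Appendix B. Proofs for Section 4: Lemma 4.1

### B.1 Reduction to a gamma process

Given $\theta$, let $\Gamma=\sum_is_i\delta_{x_i}$, where the pairs $(x_i,s_i)$ form a Poisson process with intensity $\beta_\theta(x)s^{-1}e^{-s}\,dx\,ds$. Write $E_\theta$ for its expectation. The total mass $|\Gamma|$ is $\mathrm{Gamma}(K\alpha,1)$ and is independent of $G=\Gamma/|\Gamma|$.

The measure $G$ has the form $\sum_kw_kV_k$, with the $V_k$ as in (A2) and independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ weights. If $\theta\sim\pi$, the density of $\Pi$ with respect to this law therefore lies between two positive multiples of $\mathbf 1\{w\in W\}$. Note also that $\log\beta_\theta$ is bounded on $\bigcup_kI_k$, uniformly over $\Theta_K$.

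Let $\bar{\mathbf z}(\mu)=(z_0(\mu),\dots,z_{2N-1}(\mu))$, and define $\bar\psi(s,sz)=\mathbf 1\{1\le s\le1+\delta_N\}\,\psi(z)$. Replacing $\psi(\mathbf z_N(G))$ by $\bar\psi(\bar{\mathbf z}(\Gamma))$ multiplies expectations by $P(1\le|\Gamma|\le1+\delta_N)$. It multiplies $\int\psi$ by $\int_1^{1+\delta_N}s^{2N-1}ds$. Both factors are of order $\delta_N$. It therefore suffices to estimate
$$\mathcal I(\theta)=E_\theta\big[\mathbf 1\{w\in W\}\,\bar\psi(\bar{\mathbf z}(\Gamma))\big]$$
in terms of $\int\bar\psi$. Wherever $\bar\psi>0$, each coordinate is within $2\delta_N$ of the corresponding coordinate of $\bar{\mathbf z}(G_0)$.

**Change of variables.** Order the atoms of $T$ by location. By Gaussian quadrature, $T\mapsto\bar{\mathbf z}(\mu_T)$ is injective. The Jacobian of the ordinary moments of orders $0,\dots,2N-1$ with respect to $(x_i,s_i)_{i\le N}$ is a confluent Vandermonde determinant, of absolute value $\prod_is_i\prod_{i<j}(x_i-x_j)^4$. Passing to orthonormal moments multiplies it by $\prod_{j<2N}\gamma_j=D_{2N}^{-1/2}$. Hence
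$$\prod_i\frac{dx_i\,ds_i}{s_i}=B_N\frac{D_N^2}{v(T)^2}\,dz .$$

The Mecke equation (Last and Penrose, 2017, Theorem 4.4) evaluates an expected sum over sets of $N$ Poisson points. It integrates those points against the intensity and replaces the remaining points by an independent copy of the process. For measurable $H\ge0$ it gives
$$E_\theta\sum_{T\subset\Gamma}H(T,\Gamma-\mu_T)=B_N\,E_\theta\int H(T,\Gamma')\,\frac{D_N^2}{v(T)^2}\prod_{i=1}^N\beta_\theta(x_i)e^{-s_i}\,dz.\tag{6}$$
On the right, $\Gamma'$ has the law of $\Gamma$, and $T$ solves $\bar{\mathbf z}(\mu_T+\Gamma')=z$. The integrand is zero if there is no solution.

**Three sizes of atoms.** Call an atom $(x,s)$ *small* if $se^{2Ng(x)}\le\delta_N$, *excessive* if $se^{2Ng(x)}>N^{C_0}$, and *intermediate* otherwise. The three classes form independent Poisson processes. We have $\int_u^\infty s^{-1}e^{-s}ds=\log_+(1/u)+O(1)$. Hence, uniformly in $\theta$,
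$$E_\theta\#\{\text{intermediate}\}=O(\sqrt N),\qquad E_\theta\#\{\text{excessive}\}=2N\int g\beta_\theta+O(\sqrt N).\tag{7}$$

Let $\Xi=\delta_N^{-1}\sum_{\text{small}}s_ie^{2Ng(x_i)}$. The exponential formula for Poisson processes gives $\log E_\theta e^{\Xi}\le K\alpha\int_0^1(e^u-1)u^{-1}du<\infty$. Consequently, outside an event of probability at most $e^{-N^6/2}$,
$$\Xi\le N^6\qquad\text{and}\qquad\#\{\text{atoms that are not small}\}\le N^6.\tag{8}$$
If $\Xi\le N^6$, Lemma A.1(a) shows that the small atoms contribute at most $N^C\delta_N$ to each $z_j$ with $j<2N$.

### B.2 The upper bound

Suppose that (8) holds and $\bar\psi(\bar{\mathbf z}(\Gamma))>0$. Then $\Gamma$ is $N$-matched, and it remains so when its small atoms are deleted. By Lemma A.2(a), it has no excessive atom. By (1) and the same lemma, it has $N+l$ intermediate atoms for some $0\le l\le N^6$, and some set $T$ of $N$ of them satisfies
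$$v(T)\ge\frac{D_N}{2\binom{N+l}{N}}\ge D_NN^{-8N}.\tag{9}$$
The remainder $\Gamma-\mu_T$ has $l$ intermediate atoms and no excessive atom.

Consider all $N$-matched measures carried by $\bigcup_kI_k$ whose normalized weights lie in $W$. Let $\Sigma_N(\theta)$ be the supremum of $\prod_{T}\beta_\theta(x_i)$ over these measures and over sets $T$ of $N$ of their atoms with $v(T)\ge D_NN^{-8N}$. An empty supremum is zero.

Apply (6) with $H$ equal to $\mathbf 1\{w\in W\}\bar\psi$ times the indicator of the properties in the first paragraph. Using (9), we obtain
$$\mathcal I(\theta)\le4B_N\,\Sigma_N(\theta)\,E_\theta\Big[\tbinom{N+l}{N}^2;\ \Gamma'\text{ has no excessive atom}\Big]\int\bar\psi+e^{-N^6/2}\sup\psi,$$
where $l$ now counts the intermediate atoms of $\Gamma'$.

For every $\epsilon>0$ we have $\binom{N+l}N\le(1+\epsilon)^N(1+1/\epsilon)^l$. By (7) and independence, the last expectation is therefore at most $\exp\{-2N\int g\beta_\theta+o(N)\}$, uniformly in $\theta$. It remains to prove
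$$\limsup_N\ \sup_{\theta\in F}\Big\{\frac1N\log\pi(\theta)+\frac1N\log\Sigma_N(\theta)-2\int g\beta_\theta\Big\}\le\sup_F\Phi.\tag{10}$$

We may assume that the left side exceeds $-\infty$. Along a subsequence attaining it, choose near-maximizers $\theta_N\to\theta\in F$, with measures $\mu_N$ and sets $T_N$ that nearly attain $\Sigma_N(\theta_N)$. By Lemma A.2(a), the limit $\theta$ is feasible.

The functions $\log\beta_{\theta_N}$ are bounded at the nodes. Away from the endpoints of $\theta$, they converge uniformly to $\log\beta_\theta$ on its intervals. Since $\omega$ has no atoms, Lemma A.2(b) gives
$$\frac1N\log\Sigma_N(\theta_N)\to\int\log\beta_\theta\,d\omega .$$
Also $\int g\beta_{\theta_N}\to\int g\beta_\theta$. If $t$ is a false cut of $\theta$, Lemma A.2(c) gives $\mathrm{gap}(\theta_N)\le(1+o(1))/(N\omega'(t))$. Hence $\limsup N^{-1}\log\pi(\theta_N)\le-\operatorname{Pen}(\theta)$. This proves (10), and with it Lemma 4.1(i). ∎

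### B.3 The lower bound

Fix a regular $\theta^*$ with $\Phi(\theta^*)>-\infty$, and a small $\epsilon>0$. We write $o_\epsilon(1)$ for quantities that tend to zero with $\epsilon$.

*Step 1: a quadrature rule supported on $S$.* Among measures on $S$ whose moments of order less than $2N$ equal those of $G_0$, let $\xi$ minimize the moment of order $2N$. Its moment vector lies on the boundary of the convex moment cone in $\mathbb R^{2N+1}$. A supporting hyperplane gives a nonzero polynomial of degree at most $2N$ that is nonnegative on $S$ and vanishes on the support of $\xi$. Its zeros in the interior of $S$ are multiple, and $S$ has $2L$ endpoints. So $\xi$ has at most $N+L$ atoms.

By (1), some set $T_0$ of $N$ of these atoms has $v(T_0)\ge N^{-C}D_N$. Write $\xi=\mu_{T_0}+\xi'$, where $\xi'$ has at most $L$ atoms. By Lemma A.2(b), the empirical distribution of the nodes of $T_0$ tends to $\omega$.

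*Step 2: the intervals.* For each $k<K$, choose an open interval $(u_k,u_k')$ that contains no atom of $\xi$, as follows.

- If $b_k^*<a_{k+1}^*$, take $(b_k^*,a^*_{k+1})$.
- If $b_k^*=a^*_{k+1}$ is not interior to $S$, take a fixed interval disjoint from $S$ and within $\epsilon$ of this point.
- If $t=b_k^*=a_{k+1}^*$ is a false cut, let $J=[t-\epsilon,t+\epsilon]$. This interval contains $N\omega(J)+o(N)$ atoms of $\xi$. Take an atom-free subinterval of length at least $(1-o(1))|J|/(N\omega(J))$.

Let $U_N$ be the set of configurations with $b_k-u_k$ and $u_k'-a_{k+1}$ in $[N^{-2},2N^{-2}]$ for every $k<K$. Let $a_1$ and $b_K$ range over fixed nondegenerate closed intervals within $\epsilon$ of $a_1^*$ and $b_K^*$, contained in $[-R,\min S)$ and $(\max S,R]$ respectively.

For small $\epsilon$ and large $N$, regularity gives $U_N\subset U\cap\Theta_K$. For $\theta\in U_N$, the set $\bigcup_kI_k$ contains the $N^{-2}$-neighborhood of every atom of $\xi$. By Lemma A.2(a) and regularity, every $N$-matched measure on $\bigcup_kI_k$ has normalized weights in $W$. The volume of $U_N$ is at least $N^{-C}$, so the gap lengths above give
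$$\frac1N\log\pi(U_N)\ge-\operatorname{Pen}(\theta^*)-o_\epsilon(1)-o(1).\tag{11}$$

*Step 3: the remaining atoms.* Fix $\theta\in U_N$. To each atom $(x,s)$ of $\xi'$ attach the box $[x-\delta_N,x+\delta_N]\times[s+2\delta_N,s+3\delta_N]$. It contains no small atom, and its intensity is at least $\delta_N^2/C$.

Let $\mathcal E$ be the event that $\Gamma'$ has $\Xi\le N^6$ and that its non-small atoms can be matched one-to-one with boxes containing them. There are at most $L$ boxes, so (7) gives
$$P_\theta(\mathcal E)\ge\exp\Big\{-2N\int g\beta_\theta-O(\sqrt N)\Big\}.\tag{12}$$
Within distance $\delta_N$ of $S$, we have $|p_j|+|p_j'|\le N^C$ for $j<2N$. Hence $\|\bar{\mathbf z}(\Gamma')-\bar{\mathbf z}(\xi')\|_\infty\le N^C\delta_N$ on $\mathcal E$.

*Step 4: solving for $N$ atoms.* Suppose that $\mathcal E$ holds and $\bar\psi(z)>0$. Then $z-\bar{\mathbf z}(\Gamma')$ is within $N^C\delta_N$ of $\bar{\mathbf z}(\mu_{T_0})$. Let $\mathsf L$ be the linear functional whose orthonormal moments are $z-\bar{\mathbf z}(\Gamma')$. Form the matrices
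$$\mathsf H=(\mathsf L(p_ip_j))_{i,j<N},\qquad \mathsf H'=(\mathsf L(xp_ip_j))_{i,j<N}.$$
They are within $N^C\delta_N$ in norm of the corresponding matrices $\mathsf H_0,\mathsf H_0'$ of $\mu_{T_0}$.

Since $\mu_{T_0}\le\xi$, the eigenvalues of $\mathsf H_0$ are at most one. Their product is $v(T_0)/D_N\ge N^{-C}$, so each is at least $N^{-C}$. Thus $\mathsf H$ is positive definite, and the solution $T$ in (6) exists.

Its nodes are the roots of $\det(\mathsf H'-x\mathsf H)$. The quotient $a^\top\mathsf H'a/a^\top\mathsf Ha$ differs from $a^\top\mathsf H_0'a/a^\top\mathsf H_0a$ by at most $N^C\delta_N$, uniformly in $a\neq0$. By the min–max principle, the ordered nodes of $T$ are within $N^C\delta_N<N^{-2}$ of those of $T_0$. In particular they lie in $\bigcup_kI_k$.

By (P1), only a fraction $O(\sqrt\epsilon)+o(1)$ of the nodes lie within $2\epsilon$ of an endpoint of $\theta^*$. At the other nodes, $\log\beta_\theta=\log\beta_{\theta^*}+o_\epsilon(1)$. Therefore, uniformly in $\theta$, $z$ and $\Gamma'$,
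$$\frac1N\sum_{T}\log\beta_\theta(x_i)\ge\int\log\beta_{\theta^*}\,d\omega-o_\epsilon(1)-o(1).\tag{13}$$

*Step 5: conclusion.* By (1), $\sum_{T\subset\Gamma}v(T)/D_N(\Gamma)=1$. Insert this sum into $\mathcal I(\theta)$ and apply (6):
$$\mathcal I(\theta)=B_N\,E_\theta\int\bar\psi(z)\,\mathbf 1\{w\in W\}\,\frac{D_N^2}{v(T)\,D_N(\mu_T+\Gamma')}\prod_i\beta_\theta(x_i)e^{-s_i}\,dz .$$
Restrict the expectation to $\mathcal E$. The measure $\mu_T+\Gamma'$ is then $N$-matched. Hence $w\in W$, $\sum_is_i\le2$, and $v(T)\le D_N(\mu_T+\Gamma')\le2D_N$. Combining (11), (12) and (13) gives
$$\int_{U_N}\mathcal I(\theta)\,\pi(\theta)\,d\theta\ge B_N\exp\big\{N\big(\Phi(\theta^*)-o_\epsilon(1)-o(1)\big)\big\}\int\bar\psi .$$
Taking $\epsilon$ small proves Lemma 4.1(ii). ∎

## Appendix C. Proofs for Section 4: Lemma 4.2 and Theorem 4.1

### C.1 Expansion of the likelihood ratio

In this appendix $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f_0)$, and $\|\cdot\|_4$ refers to $L^4(f_0)$. Define
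$$k_u(x)=\frac{\phi(x-u)}{f_0(x)},\qquad e_j=\int k_u\,p_j(u)\,dG_0(u),\qquad r_G=\frac{f_G}{f_0}-1,\qquad\lambda_j=\frac1{\gamma_j\sqrt{j!}} .$$
Then $e_0=1$, and $e_j$ has mean zero under $f_0$ for $j\ge1$.

**Lemma C.1.** *For $j\ge1$, we have $\|e_j\|\le e^{C\sqrt j}\lambda_j$ and $\|e_j\|_4\le C^j\lambda_j$. There are functions $e_j^*$ with $\langle e_i,e_j^*\rangle=\mathbf 1\{i=j\}$ and $\|e_j^*\|\le e^{C\sqrt j}/\lambda_j$. For every probability measure $G$ on $[-R,R]$,*
$$r_G=\sum_{j\ge1}z_j(G)\,e_j$$
*pointwise and in $L^2(f_0)$.*

*Proof.* We have $f_0(x)\ge\phi(x)e^{-R|x|-R^2/2}$. Gaussian integration then gives, for complex $u$,
$$\|k_u\|^2\le2e^{(|u|+R)^2},\qquad\|k_u\|_4\le e^{C(1+|u|^2)}.$$
Subtract from $k_u$ its interpolation polynomial in $u$ at the zeros $x_1,\dots,x_j$ of $p_j$. By orthogonality,
$$e_j=\gamma_j^{-1}\int k[x_1,\dots,x_j,u]\,p_j(u)^2\,dG_0(u),$$
where the bracket is a divided difference. In either norm, the divided difference is at most $\sup_{|u|\le R}\|\partial_u^jk_u\|/j!$. Cauchy's estimate on a circle of radius $\sqrt j$ bounds this by $(e/j)^{j/2}e^{C\sqrt j}$ in $L^2$, and by $C^jj^{-j/2}$ in $L^4$. Stirling's formula gives the first two claims.

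Since $|p_j(u)|\le\gamma_j(|u|+R)^j$, the series $\sum_jp_j(u)e_j$ converges locally uniformly for $u\in\mathbb C$. It equals $k_u$ on $S$ by completeness of the $p_j$, and hence everywhere by analyticity. The same argument applies at each fixed $x$. Integrating against $G$ gives the expansion.

Finally, let $e_j^*(x)=E\,p_j(x+\mathrm i\eta)$, with $\eta$ standard normal. For every $u$, this equals $\sum_lp_j^{(l)}(u)\,\mathrm{He}_l(x-u)/l!$, where $\mathrm{He}_l$ are the monic Hermite polynomials for $\phi$. Hence $\langle k_u,e_j^*\rangle=p_j(u)$, which gives biorthogonality. Also $|p_j^{(j-m)}(u)|\le\gamma_j\,j!\,(2R)^m/m!$ on $S$. Therefore
$$\|e_j^*\|^2=\int\sum_l\frac{p_j^{(l)}(u)^2}{l!}\,dG_0(u)\le\gamma_j^2\,j!\sum_{m\ge0}\frac{(2R\sqrt j)^{2m}}{m!^2}\le\frac{e^{4R\sqrt j}}{\lambda_j^2}.\qquad∎$$

### C.2 Proof of Lemma 4.2

*Step 1: the number of informative moments.* By Lemma A.1(c), $\lambda_j=j^{O(1)}\kappa^j/\sqrt{j!}$. Let $M$ be the largest integer with $\lambda_M\ge n^{-1/2}$. Then $M\sim2N_n$ and $1\le\sqrt n\,\lambda_M\le M^C$.

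We have $M!/j!\ge(M/e)^{M-j}$ for $j\le M$, and $j!/M!\ge M^{j-M}$ for $j\ge M$. Hence, for large $n$,
$$\sqrt n\,\lambda_j\ge M^{(M-j)/3-C}\quad(j\le M),\qquad\sqrt n\,\lambda_j\le M^{C-(j-M)/3}\quad(j\ge M).\tag{14}$$
Put $d=\lceil\sqrt M/(\log M)^{3/4}\rceil$ and $N_\pm=\lfloor M/2\rfloor\pm d$. This choice ensures that
$$\sqrt M=o(d\log M),\qquad d^2\log M=o(M).$$

Call an index $j$ *low* if $1\le j<2N_-$, *middle* if $2N_-\le j<2N_+$, and *high* if $j\ge2N_+$. For the $4d$ middle indices, $\sqrt n\,\lambda_j=e^{O(d\log M)}$. So Lemma C.1 gives
$$\max\big(\sqrt n\,\|e_j\|,\ \|e_j^*\|/\sqrt n\big)\le e^{Cd\log M}\qquad(j\text{ middle}).\tag{15}$$

*Step 2: low and high moments.* Let $\mathcal B_n$ consist of the probability measures $G$ on $[-R,R]$ with $\sqrt n\,\|r_G\|\le M^2$. By (14),
$$M^2\|e_j^*\|/\sqrt n\le e^{C\sqrt M}M^{-(M-j)/3}\le\delta_{N_+}\qquad(j\text{ low}).\tag{16}$$
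Since $z_j(G)=\langle r_G,e_j^*\rangle$, every $G\in\mathcal B_n$ has $\mathbf z_{N_-}(G)\in\mathcal C_{N_-}$. In particular it is $N_-$-matched.

Let $G$ be any $N_-$-matched measure and let $j$ be high. Then $j-2N_-\le3(j-M)$. Lemmas A.1(a) and A.2(a) give $|z_j(G)|\le j^C\int e^{jg}dG\le M^CC^{j-M}$. Hence, by (14),
$$\sqrt n\sum_{j\text{ high}}\|e_j\|\sup_{G\ N_-\text{-matched}}|z_j(G)|\le e^{C\sqrt M}\sum_{m\ge2d-1}(CM^{-1/3})^m\le e^{-\sqrt M}.\tag{17}$$

*Step 3: quadratic approximation.* Put $\zeta_j=\sup_{\mathcal B_n}|z_j(G)|$. Both $\zeta_j\le C^j$ and $\zeta_j\le M^2\|e_j^*\|/\sqrt n$ hold. Thus
$$\varepsilon_n:=\sum_{j\ge1}\zeta_j\|e_j\|_4\le\sum_{j\ge1}C^j\min(\lambda_j,M^2/\sqrt n)\le n^{-1/2+o(1)}.$$
For the last bound, split the sum at $j=2M$ and use (14) and $C^M=n^{o(1)}$.

The envelope $\sum_j\zeta_j|e_j|$ and termwise variance bounds now give
$$E\sum_i\sup_{\mathcal B_n}|r_G(X_i)|^3\le n\varepsilon_n^3\to0,\qquad E\sup_{\mathcal B_n}\Big|\sum_i\big(r_G(X_i)^2-\|r_G\|^2\big)\Big|\le\sqrt n\,\varepsilon_n^2\to0 .$$
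Expanding the logarithm, we obtain, uniformly on $\mathcal B_n$,
$$\log\mathcal L_n(G)=\sum_ir_G(X_i)-\frac n2\|r_G\|^2+o_P(1).$$
By (17), deleting the high terms changes the linear part by $O_P(e^{-\sqrt M})$ and the quadratic part by $O(M^2e^{-\sqrt M})$.

For $z\in\mathbb R^{2N_+-1}$, write $e(z)=\sum_jz_je_j$, and let $\mathcal V$ be the range of this injective map. Define $Z\in\mathcal V$ by $\langle Z,h\rangle=n^{-1/2}\sum_ih(X_i)$ for $h\in\mathcal V$. The vector $Z$ has mean zero and identity covariance, so $\|Z\|\le M^{3/4}$ with probability tending to one. We have shown that
$$\sup_{G\in\mathcal B_n}\big|\log\mathcal L_n(G)-q_n(\mathbf z_{N_+}(G))\big|=o_P(1),\qquad q_n(z)=\tfrac12\|Z\|^2-\tfrac12\|\sqrt n\,e(z)-Z\|^2.\tag{18}$$

If $G\notin\mathcal B_n$, choose $t\in(0,1)$ so that $G_t=(1-t)G_0+tG$ has $\sqrt n\,\|r_{G_t}\|=M^2$. By (17) and (18), $\log\mathcal L_n(G_t)\le-M^4/3$. Concavity gives $t\log\mathcal L_n(G)\le\log\mathcal L_n(G_t)$, which proves (i).

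*Step 4: the two functions.* Split $z=(z',z'')$ into its low and middle coordinates. Define
$$\psi_-(z')=\mathbf 1\{z'\in\mathcal C_{N_-}\}\sup_{z''}e^{q_n(z',z'')},\qquad\psi_+(z)=\mathbf 1\{z\in\mathcal C_{N_+},\ \sqrt n\,\|e(z)\|\le M\}\,e^{q_n(z)},$$
and let $J_n=\int e^{q_n(z)}dz$. Part (ii) follows from Step 2 and (18). If $\psi_+(\mathbf z_{N_+}(G))>0$, then $G$ is $N_-$-matched, and (17) shows that $G\in\mathcal B_n$. So (iii) also follows from (18).

We have $\sup\psi_\pm\le e^{\|Z\|^2/2}\le e^{N_n^2}$. Gaussian integration and Hadamard's determinant inequality give
$$J_n\ge\prod_{1\le j<2N_+}(\sqrt n\,\|e_j\|)^{-1}\ge e^{-CM\log n}\ge e^{-N_n^3}.$$
Apply the same two facts to the integral over $z''$ at fixed $z'$. With (15), they give
$$\int\psi_-\le J_n\prod_{j\text{ middle}}\sqrt n\,\|e_j\|\le J_n\,e^{O(d^2\log M)}=J_n\,e^{o(M)}.$$

It remains to bound $\int\psi_+$ from below. Under the probability density $e^{q_n}/J_n$, the vector $Y=\sqrt n\,e(z)$ is normal on $\mathcal V$, with mean $Z$ and identity covariance. Its coordinates satisfy $z_j=\langle Y,e_j^*\rangle/\sqrt n$.

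Project the middle functions $e_j^*$ onto $\mathcal V$, and let $\mathsf P$ be the orthogonal projection onto the span of the results. It is nonrandom and has rank $4d$. Hence $\|\mathsf PZ\|\le d$ with probability tending to one. By (15) and (16), the indicator in $\psi_+$ equals one when
$$\|\mathsf PY\|\le\delta_{N_+}e^{-Cd\log M}\qquad\text{and}\qquad\|Y-\mathsf PY\|\le M/2 .$$
These two events are independent. Bounding the normal density below on a ball in dimension $4d$ shows that the first has probability at least $e^{-O(d^2\log M)}$. The second has probability at least $1/2$. Thus $\int\psi_+\ge J_ne^{-o(M)}$, which completes (iv). ∎

### C.3 Proof of Theorem 4.1

Set $A_n=B_{N_+}J_n$. By (4), $B_{N_-}=B_{N_+}e^{o(N_n)}$ and $A_n\ge e^{-2N_n^3}$. Lemma 4.1 holds simultaneously for all $\psi$, so it applies to the random functions $\psi_\pm$.

For (i), choose $y'$ with $\sup_F\Phi<y'<y$. With probability tending to one,
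$$m_n(F)\le e^{-N_n^4}+2e^{N_n^2-N_-^5}+2B_{N_-}e^{y'N_-}J_ne^{o(N_n)}\le A_ne^{yN_n}.$$
For (ii), choose $y'$ with $y<y'<\Phi(\theta^*)$. With probability tending to one,
$$m_n(U)\ge\tfrac12B_{N_+}e^{y'N_+}J_ne^{-o(N_n)}\ge A_ne^{yN_n}.$$

For (iii), we first check that $\Phi$ is upper semicontinuous. The feasible set is closed, and the first two terms of (2) are continuous on it by dominated convergence. If $\theta$ has a false cut, every nearby feasible configuration has a nearby false cut, because it must cover $S$. So $\operatorname{Pen}$ is lower semicontinuous on the feasible set.

It follows that $\mathcal M$ is compact and nonempty, and that $\sup_F\Phi<\Phi^\circ$ for every closed $F$ disjoint from $\mathcal M$. By (i) and (ii), the posterior probability of such an $F$ tends to zero.

By (ii) and Lemma 4.2(i), the posterior probability of $\mathcal B_n$ tends to one. On $\mathcal B_n$, the Kolmogorov distance between $G$ and $G_0$ tends to zero uniformly, by Lemma A.2(a). Since $w_kV_k$ is the restriction of $G$ to $I_k$, integration by parts gives
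$$|w_k-w_k(\theta)|+\|w_kf_k-w_k(\theta)f_k(\theta)\|_1\to0$$
uniformly. The bound $w_k\ge\underline w$ and continuity in $\theta$ complete the proof. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Since $\nu>1$, a configuration of finite score is feasible and has no false cut. Each $S_l$ then lies in a single $I_k$. Each $I_k$ has positive $G_0$-mass, so it contains at least one $S_l$.

(i) If $K=L$, this forces $S_k\subset I_k$ for every $k$. Hence $w_k(\theta)=w_{k0}$ and $f_k(\theta)=f_{k0}$ on $\mathcal M$. Since $\Phi^\circ\ge\Phi(\theta_0)>-\infty$, Theorem 4.1(iii) applies.

(ii) For any $K$, a configuration of finite score has $\beta_\theta\le\alpha/|S_l|$ almost everywhere on $S_l$. Since $g\ge0$,
$$\Phi(\theta)\le\sum_l\omega(S_l)\log\frac{\alpha}{|S_l|}=\Phi(\theta_0).$$
Equality holds only if $K=L$ and $\theta=\theta_0$. The claims about $K$ and $\theta$ follow from upper semicontinuity and Theorem 4.1(i)–(ii), because $A_n$ is the same for every $K$.

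For the rate, take pairwise disjoint compact intervals $E_k$ containing $S_k$ in their interiors. With posterior probability tending to one, $I_k\subset E_k$ for all $k$ and $G\in\mathcal B_n$.

For measurable $|h|\le1$, consider the function equal to $h*\phi$ on $E_k$ and to zero on the other $E_l$. It extends holomorphically to a fixed neighborhood of $\bigcup_lE_l$, with a bound independent of $h$. By the Bernstein–Walsh approximation theorem (Ransford, 1995, Section 6.3), it is within $Ce^{-cN_-}$ on $\bigcup_lE_l$ of a polynomial $p$ of degree at most $N_-$.

The coefficients of $p$ in the basis $(p_j)$ are bounded. So (16) gives
$$\Big|\int p\,d(G-G_0)\Big|\le C\sum_{1\le j\le N_-}|z_j(G)|\le e^{-M}.$$
Taking the supremum over $h$ yields $\|w_kf_k-w_{k0}f_{k0}\|_1\le Ce^{-cN_-}$. Since $w_{k0}>0$, the stated rate follows. ∎

### D.2 Proof of Theorem 5.2

Call a feasible configuration *correct* if $w_1(\theta)=w_{10}$. For such a configuration, $I_1\supset\Lambda[-1,0.9-\epsilon]$ and $I_2\supset\Lambda[0.9+\epsilon,1]$.

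We compare the correct configurations with $\theta^\dagger=([-\Lambda,0],[0,\Lambda])$, which is regular when $\Lambda>\ell_0$. In case (b) it has no false cut. In case (a) its penalty is at most $\tau\omega'(0)$, which is $O(1/\Lambda)$ for fixed $\epsilon$.

Let $\omega_\circ$ be the arcsine law on $[-1,1]$. By (P4), the equilibrium measure of $S/\Lambda$ tends to $\omega_\circ$ in total variation as $\epsilon\to0$, uniformly in $\epsilon'$. By (P4) and scaling, comparison with the interval $\Lambda[\epsilon',0.9-\epsilon]$ gives $g\le C\sqrt\epsilon$ on $[-\Lambda,\Lambda]$. Thus $\int g\beta_{\theta^\dagger}\le C\alpha\sqrt\epsilon$.

*Suppose first that $\sigma_0<\infty$.* If $c_k$ is the midpoint of $I_k$, then on $I_k$,
$$\log\beta_\theta(x)=-\frac{(x-c_k)^2}{2\sigma_0^2}+O(1),$$
with a bound that depends only on $\alpha,\sigma_0,\ell_0$. Direct integration gives
$$\min_c\int_{-1}^{0.9}(x-c)^2\,d\omega_\circ>0.34,\qquad\int\big(|x|-\tfrac12\big)^2\,d\omega_\circ=\frac34-\frac2\pi<0.12 .$$
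For small $\epsilon$, every correct $\theta$ therefore satisfies
$$\Phi(\theta^\dagger)-\Phi(\theta)\ge\frac{0.1\,\Lambda^2}{\sigma_0^2}-O(1),$$
which is positive for large $\Lambda$.

*Suppose next that $\sigma_0=\infty$.* Put $a=\omega_\circ([0.9,1])=\pi^{-1}\arccos(0.9)$. Every correct $\theta$ satisfies
$$\Phi(\theta)\le\log\frac\alpha\Lambda-(1-a)\log1.9+a\log10+o_\epsilon(1)\le\log\frac\alpha\Lambda-0.21+o_\epsilon(1).$$
On the other hand, $\Phi(\theta^\dagger)\ge\log(\alpha/\Lambda)-o_\epsilon(1)-O(1/\Lambda)$. Again $\theta^\dagger$ has the larger score for small $\epsilon$ and large $\Lambda$.

In both cases, the compact set $\mathcal M$ contains no correct configuration. For $\theta\in\mathcal M$ we therefore have $w_1(\theta)\ne w_{10}$. We also have $f_1(\theta)\ne f_{10}$, because their mixing distributions differ and Gaussian convolution is injective. By compactness, both discrepancies are bounded away from zero on $\mathcal M$. Theorem 4.1(iii) completes the proof. ∎

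### D.3 Proof of Theorem 5.3

For $K=1$ the maximal score is $\log(\alpha/(2r))$. It is attained at the regular configuration $I_1=S$.

For $K=2$, every feasible configuration has a false cut at some point $rt$ with $|t|<1$. Its intervals have lengths at least $r(1+t)$ and $r(1-t)$. With $a=\frac12+\pi^{-1}\arcsin t$, this gives
$$\Phi(\theta)\le\log\frac\alpha r+\chi(t)-\frac{\tau}{\pi r\sqrt{1-t^2}},\qquad\chi(t)=-a\log(1+t)-(1-a)\log(1-t).$$

We claim that $\chi\le0$. The function $\chi$ is even, so write $t=\tanh s$ with $s\ge0$. Then
$$\chi(t)=\log\cosh s-\frac2\pi\,s\,\vartheta(s),\qquad\vartheta(s)=\arcsin(\tanh s)=\frac\pi2-2\arctan e^{-s}.$$

- For $s\le1$, concavity gives $\vartheta(s)\ge s\,\vartheta(1)\ge0.86\,s$. So $\frac2\pi s\,\vartheta(s)\ge s^2/2\ge\log\cosh s$.
- For $s\ge1$, we have $\frac2\pi s\,\vartheta(s)\ge s-\frac4\pi se^{-s}\ge s-0.47$, while $\log\cosh s\le s-0.56$.

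This proves the claim. The maximal score for $K=2$ is therefore $\log(\alpha/r)-\tau/(\pi r)$. It is attained at the regular configuration $([-r,0],[0,r])$. Apply Theorem 4.1(i)–(ii) to both models. The factor $A_n$ cancels, and the difference of the maximal scores is $\log2-\tau/(\pi r)$. ∎
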